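# Provably Optimal Algorithms to Estimate Shapley Values of Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen et al. (2025) placed KernelSHAP and its relatives in one framework and asked whether kernel weights ever need fewer samples than leverage scores on models used in practice. We show that they do, by a factor nearly linear in the number of tokens $d$, for transformers explained by masking tokens out of attention. The network is fixed, has any depth and width, and may be bidirectional or causal, while $d$ grows.

To reach error $d^{-1/2}$, the scale of the Shapley vector, both KernelSHAP and LeverageSHAP need $\Theta(d^2\log d)$ evaluations. After a change of one parameter of the framework, leverage scores need $\Theta(d^2)$, modified $\ell_2$ weights need $\Theta(d^{3/2})$, and kernel weights need only $O(d\log^2 d)$.

For smooth networks we then determine the query complexity over all adaptive algorithms: error $\varepsilon/\sqrt d$ takes $\Theta(d/\varepsilon^2)$ evaluations, down to any inverse-polynomial $\varepsilon$. Given the prediction, the optimal estimator runs the network only on $\mathrm{poly}(\log d,1/\varepsilon)$ tokens at a time, so it takes near-linear time. For tree ensembles of bounded depth, no such gap between sampling distributions exists.

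## 1 Introduction

Shapley values are a standard way to divide a prediction among input features. For a value function $v:2^{[d]}\to\mathbb R$, they are

$$\phi_j^*=\sum_{S\subseteq[d]\setminus\{j\}}\frac{|S|!\,(d-|S|-1)!}{d!}\big(v(S\cup\{j\})-v(S)\big).$$

For a transformer, the features are tokens, patches or in-context examples. A natural value function lets $v(S)$ be the output when tokens outside $S$ are masked out of attention [CKL23].

Write $\Delta=v([d])-v(\emptyset)$. The entries of $\phi^*$ sum to $\Delta$, so $\|\phi^*\|\ge|\Delta|/\sqrt d$. We will see that $\|\phi^*\|=O(\log d/\sqrt d)$ for a fixed transformer. An informative guarantee must therefore be on the scale

$$\|\widehat\phi-\phi^*\|\le\varepsilon/\sqrt d. \tag{1.1}$$

This also bounds the total misattribution $\|\widehat\phi-\phi^*\|_1$ by $\varepsilon$. We ask which estimators reach (1.1) quickly, and how quickly it can be reached at all.

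### 1.1 Existing Estimators

**Sampling distributions.** KernelSHAP [LL17] and unbiased KernelSHAP [CL21] sample coalitions by kernel weight. LeverageSHAP [MW25] and PolySHAP [FWM26] sample sizes uniformly. Chen et al. [Che+25] interpolate between these choices and add a free shift parameter $\lambda$. Their experiments on trees favor leverage scores, regression, and $\lambda=\Delta/d$. They construct an artificial game on which kernel weights win, and leave open whether this happens for models such as neural networks.

For bounded games, the best published bound we know is that of Li, Yu and Low [LYL26]. It uses the modified $\ell_2$ weights of [Che+25] and gives (1.1) with $O(d^2/\varepsilon^2)$ evaluations. Liu et al. [Liu+26] learn a sampling distribution from pilot samples. The fact that paired sampling acts on the odd part of a game is from [Fum+26, LYL26].

**Stability and attention.** In data valuation, favoring small coalitions is known to help when marginal contributions decay like $1/|S|$ [GKZ20, Wat+23], and [Lee+25] exploits a second-order stability assumption. Separately, attention has been studied as a regular map on empirical measures [CAP24], including its convergence as the number of tokens grows [Boh+25]. Our structure theorem belongs to this second line. It is a von Mises expansion [vM47] for subsets of a fixed input, uniform in the width and valid under causal masks.

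### 1.2 Contributions

- **An answer to the open question.** On every transformer with a non-trivial input, kernel weights with $\lambda=0$ beat leverage scores by a factor $\Omega(d/\log^2d)$ (Theorem 2.2). The winner is paired unbiased KernelSHAP, which reverses all three choices favored on trees. For smooth networks it is asymptotically optimal in the framework (Theorem 2.3).
- **Optimal query complexity.** For smooth networks, a new estimator reaches (1.1) with $O(d/\varepsilon^2)$ evaluations on short inputs (Theorem 2.4). A matching lower bound holds for all adaptive algorithms. It also shows that no post-processing can repair leverage score sampling (Theorem 2.5).
- **The scope of the effect.** With unbounded attention logits, the advantage grows with the number of tokens that each head attends to (Proposition 2.6). For trees of depth $k$ it is $O(k^2)$ (Proposition 2.7).

## 2 Shapley Value Estimation for Attention Networks

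The players are tokens $1,\dots,d$. A readout token $d+1$ is always present, and $S^+=S\cup\{d+1\}$. Token $i$ attends to $N_i=[d+1]$ in a *bidirectional* network and to $N_i=[i]$ in a *causal* one. Starting from given states $x_i^0$, define for $i\in S^+$

$$x_i^{\ell+1}(S)=\Phi_i^\ell\Big(x_i^\ell(S),\ \frac1{|N_i\cap S^+|}\sum_{j\in N_i\cap S^+}\kappa_{ij}^\ell\big(x_i^\ell(S),x_j^\ell(S)\big)\Big), \tag{2.1}$$

and set $v(S)=x_{d+1}^L(S)\in\mathbb R$.

We call this an *$(L,B)$-network*, for $B\ge1$, if $\|\kappa^\ell_{ij}\|\le B$ and all the maps $\kappa^\ell_{ij},\Phi^\ell_i$ are $B$-Lipschitz. It is *smooth* if their derivatives are also $B$-Lipschitz. The Euclidean spaces involved may have any dimension.

A softmax transformer has this form. For each head with logits $s_{ij}$ and value matrix $V$, let $\kappa_{ij}$ contain $(e^{s_{ij}}Vx_j,\ e^{s_{ij}})$. The map $\Phi_i$ divides the two averages and applies the residual connection, stabilized layer normalization and feed-forward block. Tokens keep their original positions.

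Suppose the weights are fixed and the embeddings and positional biases are bounded. Rotary encodings are allowed. Attention outputs are convex combinations, so all states stay in a ball independent of $d$ and $S$, and the denominators stay away from zero. Cutting the maps off smoothly outside this region gives a $B$ independent of $d$. GELU and SiLU give smooth networks, while ReLU gives a Lipschitz one.

Throughout, $d$ is sufficiently large. Let $\mathbb E_h$ average over coalitions of size $h$, and put

$$\|f\|_h=(\mathbb E_hf^2)^{1/2},\qquad \overline D(S)=\frac1{|S|}\sum_{i\in S}D_i\quad(D\in\mathbb R^d).$$

The next theorem says that a transformer is close to an *average* over its tokens, whereas KernelSHAP fits a *sum*.

**Theorem 2.1.** *There is $K=K(L,B)$ such that every $(L,B)$-network satisfies $|v(S)-v([d])|\le K$ for all $S$, and*

$$\|v-v([d])\|_h\le Kh^{-1/2}\qquad(1\le h\le d). \tag{2.2}$$

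*If the network is smooth, there is one vector $D\perp\mathbf 1$, with $\|D\|\le K\sqrt d$, such that*

$$\|v-v([d])-\overline D\|_h\le Kh^{-1/2-\beta}\qquad(1\le h\le d). \tag{2.3}$$

*Here $\beta=1/2$ for bidirectional networks, and $\beta=\beta(L)\in(0,1/2]$ for causal ones.*

### 2.1 The Estimators Being Compared

For $|S|=h$, set

$$z_S=\mathbf 1_S-\tfrac hd\mathbf 1,\qquad n_h=\|z_S\|^2=\tfrac{h(d-h)}d,\qquad \alpha=\Delta/d.$$

In this notation, Theorem 2.1 of [Che+25] states that

$$\phi^*=\alpha\mathbf 1+\psi,\qquad \psi=\sum_{h=1}^{d-1}\frac1{n_h}\mathbb E_h[v(S)z_S]. \tag{2.4}$$

We use paired sampling, as in the experiments of [Che+25]. Fix a size distribution with $P_h=P_{d-h}>0$. Pairs $\{S,S^c\}$ are sampled in one of two ways.

1. **With replacement.** Draw $m$ coalitions, each with size distributed as $P$ and uniform given its size. Give each pair the weight $\omega_S=1/(mP_hn_h)$.
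2. **Without replacement.** Keep each pair independently with probability $q_h=\min\{1,2m'P_h/\binom dh\}$, where $m'$ makes the expected number of pairs $m$. Give it the weight $\omega_S=2/(q_hn_h\binom dh)$.

Let $f_\lambda(S)=\frac12(v(S)-v(S^c))-\lambda(|S|-d/2)$. Summing over one representative of each sampled pair, the *matrix-vector* and *regression* estimators are

$$\phi^{\rm M}_\lambda=\alpha\mathbf 1+\sum\omega_Sf_\lambda(S)z_S,\qquad \phi^{\rm R}_\lambda=\alpha\mathbf 1+\operatorname*{argmin}_{x\perp\mathbf 1}\sum\omega_S\big(f_\lambda(S)-\langle x,z_S\rangle\big)^2.$$

Their errors are governed by the variance parameter of [Che+25],

$$\gamma(R)=\sum_{h=1}^{d-1}\frac{\|R\|_h^2}{P_hn_h},$$

with $R=f_\lambda$ for matrix-vector and $R(S)=f_\lambda(S)-\langle\psi,z_S\rangle$ for regression.

The family $P_h\propto n_h^{-\tau}$ gives leverage scores at $\tau=0$, modified $\ell_2$ weights at $\tau=1/2$, and kernel weights at $\tau=1$. KernelSHAP and LeverageSHAP are $\phi^{\rm R}_\alpha$ with $\tau=1$ and $\tau=0$. Unbiased KernelSHAP is $\phi_0^{\rm M}$ with $\tau=1$.

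### 2.2 Theoretical Guarantees Within the Framework

Fix $c_0>0$. Call an input *non-trivial* if

$$|\Delta|\ge c_0\qquad\text{and}\qquad\|v-v([d])\|_4\ge c_0.$$

In words, neither the empty coalition nor four random tokens reproduce the prediction. Implied constants below may depend on $L,B,c_0,\tau$.

**Theorem 2.2.** *Take any $(L,B)$-network with a non-trivial input, either estimator, and either sampling scheme. Let $Cd\log^2d\le m\le d^3$, with $C$ a large constant. Then the $9/10$-quantile of $d\,\|\widehat\phi-\phi^*\|^2$ equals $M/m$, where $M$ has the order given in Table 1.*

| | $\lambda=\alpha$ | $\lambda=0$ |
|---|---|---|
| Leverage scores | $\Theta(d^2\log d)$ | $\Theta(d^2)$ |
| $0<\tau<1$ | $\Theta(d^2)$ | $\Theta(d^{2-\tau})$ |
| Kernel weights | $\Theta(d^2\log d)$ | $O(d\log^2d)$ for $\phi^{\rm M}$, $O(d\log^3d)$ for $\phi^{\rm R}$ |

**Table 1:** Within the stated range of $m$, reaching (1.1) with probability $9/10$ takes order $M/\varepsilon^2$ pairs.

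These lower bounds hold for each network separately. For $m=o(d^2/\log d)$ in this range, KernelSHAP and LeverageSHAP are, with probability at least $1/10$, farther from $\phi^*$ than the zero vector is.

**Theorem 2.3.** *Suppose the network is smooth and $\|\phi^*\|\ge c_0\log d/\sqrt d$. Then unbiased KernelSHAP with $m$ pairs drawn with replacement satisfies*

$$\frac{\mathbb E\|\widehat\phi-\phi^*\|^2}{\|\phi^*\|^2}=(1+o(1))\frac dm\qquad(d\to\infty).$$

*Its variance parameter is $(1+o(1))d\|\phi^*\|^2$. For every $P$, every $\lambda$ and both estimators, the variance parameter is at least $(1-o(1))d\|\phi^*\|^2$.*

The limiting normalized error does not depend on the network. The hypothesis amounts to $\|D\|=\Omega(\sqrt d)$. A simple example is uniform attention, $v(S)=(1+\sum_{i\in S}y_i)/(|S|+1)$, with balanced signs $y_i$. This input is also non-trivial.

### 2.3 The Optimal Estimator

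Expansion (2.3) suggests learning $D$ from short inputs and sampling only the remainder.

**Algorithm 1.** Let $b=\min\{d-1,\lceil(C\log d/\varepsilon)^{1/\beta}\rceil\}$ and $m=\lceil Cd/\varepsilon^2\rceil$, with $C=C(L,B)$ large. Let $s$ be the largest power of two with $2s\le b$.

1. Permute the players at random and cover them by $\lceil d/2s\rceil$ blocks of $2s$ consecutive players. The last two blocks may overlap.
2. In each block, every non-constant row $\chi$ of the Sylvester–Hadamard matrix of order $2s$ splits the block into halves $A_\chi^+,A_\chi^-$. Compute $\frac12\sum_\chi(v(A_\chi^+)-v(A_\chi^-))\chi$.
3. Give each player its entry from the first block containing it. Subtract the mean and call the result $\widehat D$.
4. Draw $S_1,\dots,S_m$ independently, uniform given their size, with $P_h\propto h^{-1-\beta}$ on $1\le h\le b$. With $f=v-v([d])-\overline{\widehat D}$ and $H=\sum_{h<d}1/h$, return

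$$\widehat\phi=\alpha\mathbf 1+\frac H{d-1}\widehat D+\frac1m\sum_{a=1}^m\frac{f(S_a)z_{S_a}}{P_{|S_a|}n_{|S_a|}}.$$

Step 2 is Hotelling's weighing design [Hot44].

**Theorem 2.4.** *For every smooth $(L,B)$-network and $0<\varepsilon\le1$, Algorithm 1 makes $O(d/\varepsilon^2)$ evaluations and satisfies $\mathbb E\|\widehat\phi-\phi^*\|^2\le\varepsilon^2/d$. Apart from $[d]$ itself, every evaluated coalition has at most $b$ players.*

With standard attention, an evaluation on $h$ tokens costs order $h^2$. Given the prediction, Algorithm 1 therefore takes time $d\cdot\mathrm{poly}(\log d,1/\varepsilon)$. For fixed $\varepsilon$ this is asymptotically less than one forward pass, while KernelSHAP takes order $d^4\log d$.

**Theorem 2.5.** *For every $k\ge2$ there is $c_k>0$ with the following property. Let $d^{-(k-1)/2}\le\varepsilon\le c_k$. Suppose a randomized adaptive algorithm achieves (1.1) with probability $9/10$ on every smooth $(1,1)$-network. Then on one such network it evaluates, in expectation, at least $c_kd/\varepsilon^2$ coalitions of size exactly $k$.*

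Algorithm 1 is thus optimal up to a constant factor. The theorem also applies to any method that spends an $O(d^{\tau-1})$ fraction of its budget on size $k$. Such a method needs $\Omega(d^{2-\tau}/\varepsilon^2)$ evaluations, whatever surrogate it fits afterwards. This gives $\Omega(d^2/\varepsilon^2)$ for leverage score and permutation sampling, and $\Omega(d^{3/2}/\varepsilon^2)$ for modified $\ell_2$ sampling.

### 2.4 When the Advantage Appears

The constant $B$ is exponential in the range of the logits. That dependence can be replaced by a quantity read off from one forward pass.

**Proposition 2.6.** *Consider a bidirectional softmax transformer with $L$ layers and at most $B$ heads per layer. Suppose its logit, value and token-wise maps are $B$-Lipschitz and its values have norm at most $B$. The logits may have any range.*

*Suppose the input is non-trivial and every attention weight on the full input is at most $1/w$, where $w\ge C\log^3d$. Then $\gamma=O(d\log^3d/w)$ for unbiased KernelSHAP. With leverage scores, $\gamma=\Omega(d)$ for both estimators and $\lambda\in\{0,\alpha\}$. For fixed $L$ and $c_0$, all constants are polynomial in $B$.*

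Trees behave differently. Under baseline or interventional masking, a sum of trees of depth $k$ gives a value function that is a polynomial of degree at most $k$ in $\mathbf 1_S$.

**Proposition 2.7.** *Let $v$ have degree at most $k$, with $k\ge1$, and take either estimator with $\lambda=\alpha$. For an absolute constant $c>0$ and every $P$,*

$$\gamma_P\ge\frac c{k^2}\gamma_{\rm leverage},\qquad \gamma_{\rm kernel}\ge\frac{c\log d}{k^2}\gamma_{\rm leverage}.$$

## 3 Discussion

The best sampling distribution depends on how the model aggregates its features. Leverage scores are within a constant of optimal for trees of bounded depth. Kernel weights suit averages, because the odd part of $\overline D$ is $\langle D,z_S\rangle/(2n_h)$, and $1/n_h$ is proportional to the kernel weight of size $h$.

**Limitations.** The constants grow exponentially with depth, and we report no experiments. The results concern diffuse attention. They predict no advantage when a few tokens dominate, and they do not cover replacing tokens by a mask embedding. The networks used for Theorem 2.5 have bounded Lipschitz constants, but their width grows with $d$.

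**Practical Prescription.** To obtain $\lambda=0$ from a paired implementation, replace $v(\emptyset)$ by $v([d])$, run it, and add the original $\alpha$ to every coordinate. For long inputs with diffuse attention, combine this with kernel weights.

**Future Work.** For non-smooth networks, a factor $\log^2d$ remains between Theorems 2.2 and 2.5. The best exponent $\beta$ for causal networks is also open.

## A Proofs of the Main Theoretical Results

### A.1 Notation and Standard Tools

Constants $C,c>0$ may change between lines. Let $\Pi$ be the projector onto $\mathbf 1^\perp$, and write

$$\mathcal T_hf=\frac{\mathbb E_h[f(S)z_S]}{n_h},\qquad \mathcal T=\sum_{h=1}^{d-1}\mathcal T_h.$$

Each $\mathcal T_h$ annihilates functions of $|S|$. Since $z_{S^c}=-z_S$, we have $\mathcal Tv=\mathcal Tf_\lambda=\psi$. Also $1/n_h=1/h+1/(d-h)$, so $\sum_h1/n_h=2H$.

By symmetry, $\mathbb E_h[z_Sz_S^{\mathsf T}]=\frac{n_h}{d-1}\Pi$. Two applications of Cauchy–Schwarz give

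$$\|\mathcal T_hf\|\le\frac{\|f\|_h}{\sqrt{(d-1)n_h}},\qquad \gamma(f)\ge(d-1)\Big(\sum_h\|\mathcal T_hf\|\Big)^2. \tag{A.1}$$

For $D\perp\mathbf 1$ we have $\overline D(S)=\langle D,z_S\rangle/h$, and hence

$$\|\overline D\|_h^2=\frac{\|D\|^2}{d-1}\Big(\frac1h-\frac1d\Big),\qquad \mathcal T\overline D=\frac H{d-1}D. \tag{A.2}$$

We import three inequalities.

- **Paley–Zygmund.** If $Y\ge0$ and $\mathbb EY>0$, then $\mathbb P[Y>\mathbb EY/4]\ge\frac9{16}(\mathbb EY)^2/\mathbb EY^2$.
- **Matrix Bernstein** [Tro15]. Let $X_a$ be independent positive semidefinite $d\times d$ matrices with $\sum\mathbb EX_a=\Pi$. If every non-deterministic $X_a$ has norm at most $\rho$, then $\mathbb P[\|\sum X_a-\Pi\|>1/2]\le2de^{-1/(10\rho)}$.
- **Vector Bernstein** [PS85]. For independent centered Euclidean vectors with $\|X_a\|\le\rho$ and $\sum\mathbb E\|X_a\|^2\le V$, we have $\mathbb P[\|\sum X_a\|\ge u]\le2e^{-u^2/(2V+2\rho u/3)}$.

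For a signed measure $\nu$, we write $\nu f$ for the integral of $f$.

**Lemma A.1.** *Let $T\subseteq[n]$ have size $r\ge1$ and consist of at most two fixed elements together with a uniform subset of the others. Let $\nu$ be the uniform measure on $T$ minus that on $[n]$. If $f$ on $[n]$ and $g$ on $[n]^2$ take values in a Euclidean unit ball, then*

$$\|\nu f\|_{L^4}\le Cr^{-1/2},\qquad\|(\nu\otimes\nu)g\|_{L^2}\le Cr^{-1}.$$

*Proof.* The first bound follows from the second with $g(a,b)=\langle f(a),f(b)\rangle$. The case $r\le2$ is trivial. Otherwise, deleting the fixed elements from both sets changes $\nu$ by at most $8/r$ in $\ell_1$. So we may assume there are none.

Put $\eta_a=1[a\in T]-r/n$. Then $\sum\eta_a=0$ and $\sum\eta_a^4\le\sum\eta_a^2\le r$. Expanding the square,

$$\mathbb E\|(\nu\otimes\nu)g\|^2\le r^{-4}\sum_{a,b,c,e}|\mathbb E\,\eta_a\eta_b\eta_c\eta_e|.$$

Terms with the same pattern of equal indices have the same expectation. Each of the 15 patterns therefore contributes $|\mathbb EM_\pi|$, where $M_\pi$ sums the monomial with exponents $\pi$ over distinct indices. We have $0\le M_4\le r$ and $0\le M_{22}\le r^2$. The identity $\sum\eta_a=0$ gives

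$$M_{31}=-M_4,\qquad M_{211}=-M_{31}-M_{22},\qquad M_{1111}=-3M_{211}.$$

The whole sum is thus $O(r^2)$. ∎

### A.2 Proof of Theorem 2.1

Let $S$ be uniform of size $h$. Write $x_i^\ell=x_i^\ell([d])$ and $e_i^\ell=x_i^\ell(S)-x_i^\ell$. List $S$ as $i_1,\dots,i_h$, in increasing order for causal networks and in random order for bidirectional ones. Put $i_{h+1}=d+1$.

Token $i_r$ attends to $i_1,\dots,i_{s_r}$, where $s_r=r$ in the causal case and $s_r=h+1$ in the bidirectional case. Given $i_r=i$, the subset $N_i\cap S^+$ of $N_i$ is distributed as in Lemma A.1. Let $\nu_i$ be its signed measure.

**First order.** Put $k_i(j)=\kappa_{ij}^\ell(x_i^\ell,x_j^\ell)$, which does not depend on $S$. The Lipschitz bounds give

$$\|e_{i_r}^{\ell+1}\|\le C\Big(\|e_{i_r}^\ell\|+\frac1{s_r}\sum_{q\le s_r}\|e_{i_q}^\ell\|+\|\nu_{i_r}k_{i_r}\|\Big). \tag{A.3}$$

The same expression bounds the change in the average inside (2.1).

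The last term is at most $2B$, which proves $|v(S)-v([d])|\le K$, including for $S=\emptyset$. By Lemma A.1, its $L^4$ norm is $O(s_r^{-1/2})$. Moreover, $s_r^{-1}\sum_{q\le s_r}s_q^{-1/2}\le2s_r^{-1/2}$. Minkowski's inequality and induction from $e^0=0$ give

$$\|e_{i_r}^\ell\|_{L^4}\le Cs_r^{-1/2}. \tag{A.4}$$

Taking $r=h+1$ proves (2.2).

**Second order, bidirectional.** Here $\nu_i=\nu=\mu_S-\mu$, with $\mu_S$ and $\mu$ uniform on $S^+$ and $[d+1]$. We prove by induction that

$$e_i^\ell=\nu D_i^\ell+\rho_i^\ell,\qquad \|\rho_{i_r}^\ell\|_{L^2}\le C/h\quad\text{for all }r,$$

where each $D_i^\ell$ is a function on $[d+1]$, bounded by $C$ and independent of $S$ and $h$. At $\ell=0$ all terms vanish.

Let $A_{ij},J_{ij}$ be the partial derivatives of $\kappa_{ij}^\ell$ at $(x_i^\ell,x_j^\ell)$, and set

$$g_i(j,j')=A_{ij}D_i^\ell(j')+J_{ij}D_j^\ell(j').$$

By Taylor's theorem, the average in (2.1) changes by

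$$\nu k_i+(\mu\otimes\nu)g_i+(\nu\otimes\nu)g_i+O\big(\|\rho_i^\ell\|+\mu_S\|\rho^\ell\|+\|e_i^\ell\|^2+\mu_S\|e^\ell\|^2\big).$$

The first two terms are $\nu$ applied to a fixed bounded function. At $i=i_r$, the third has $L^2$ norm $O(1/h)$ by Lemma A.1. So does the last, by the induction hypothesis and (A.4).

Now expand $\Phi_i^\ell$. Both of its arguments change by $O(h^{-1/2})$ in $L^4$, so its Taylor remainder is $O(1/h)$ in $L^2$. This completes the induction.

Let $D$ be the restriction of $D_{d+1}^L$ to $[d]$, minus its mean. Then $\nu D_{d+1}^L=\overline D(S)+O(1/h)$. This proves (2.3) with $\beta=1/2$, and $\|D\|\le C\sqrt d$. For fixed $L$, all constants so far are polynomial in $B$.

**Second order, causal.** We reduce to the previous case. Fix $\delta\in[2/d,1/2]$ and call token $i$ *early* if $i\le\delta d$. Define a *frozen* network in which early tokens always take their full-input states $x_i^\ell$, and the others follow (2.1). It has the original states on the full input.

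Let $u_r^\ell$ be the $L^2$ distance between the original and frozen states of $i_r$ on $S$. By Markov's inequality, $i_r$ is early with probability at most $\delta h/r$. On that event the difference is $e_{i_r}^\ell$, which we bound by Hölder's inequality and (A.4). Off that event the Lipschitz bounds apply. Hence

$$u_r^{\ell+1}\le C\Big(u_r^\ell+\frac1r\sum_{q\le r}u_q^\ell+(\delta h)^{1/4}r^{-3/4}\Big).$$

Induction gives $u_r^\ell\le C(\delta h)^{1/4}r^{-3/4}$. So the outputs differ by at most $C\delta^{1/4}h^{-1/2}$ in $L^2$.

For a token $i$ that is not early, the causal average equals $y/t$, where $(y,t)$ is the average of $1[j\le i](\kappa_{ij},1)$ over all $j\in S^+$. Extend $y/t$ smoothly from $\{\|y\|\le B,\ \delta/8\le t\le1\}$, with first and second derivatives bounded by $C\delta^{-O(1)}$. This defines a smooth bidirectional network with constant $C\delta^{-O(1)}$.

It agrees with the frozen network whenever $S$ contains at least $\delta h/4$ early tokens, and in particular on the full input. Early tokens make up a fraction at least $\delta/2$ of $[d]$. By Lemma A.1, agreement therefore fails with probability at most $C\delta^{-4}h^{-2}$. By (A.3), both outputs always lie within $C\delta^{-O(1)}$ of $v([d])$.

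Applying the bidirectional result, we obtain $a=a(L)\ge1$ and $D^\delta\perp\mathbf 1$ such that, for every $h$,

$$\|v-v([d])-\overline{D^\delta}\|_h\le C\delta^{1/4}h^{-1/2}+C\delta^{-a}h^{-1}. \tag{A.5}$$

It remains to choose one vector for all sizes. Put $\delta_h=\frac12h^{-1/(4a)}$, $\beta=1/(16a)$ and $D=D^{\delta_d}$. At size $h$ with $\delta=\delta_h$, the right side of (A.5) is $O(h^{-1/2-\beta})$. At size $\lfloor d/2\rfloor$ with $\delta\in\{\delta_h,\delta_d\}$, it is $O(h^{-\beta}d^{-1/2})$.

By (A.2) at size $\lfloor d/2\rfloor$, we get $\|D^{\delta_h}-D\|\le Ch^{-\beta}\sqrt d$. By (A.2) at size $h$, replacing $D^{\delta_h}$ with $D$ then costs $O(h^{-1/2-\beta})$. This proves (2.3). Finally, (2.2), (2.3) and (A.2) at size $\lfloor d/2\rfloor$ give $\|D\|\le C\sqrt d$. ∎

### A.3 Proof of Theorem 2.2

**The variance parameter.** The normalizer $Z_\tau=\sum_hn_h^{-\tau}$ is $\Theta(d^{1-\tau})$ for $\tau<1$ and equals $2H$ for $\tau=1$. We have

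$$\gamma(f)=Z_\tau\sum_hn_h^{\tau-1}\|f\|_h^2.$$

Let $\gamma'$ be the same sum over $4\le h\le d-4$. Both $\sqrt\gamma$ and $\sqrt{\gamma'}$ are seminorms. From (2.2) and (A.1),

$$\|f_0\|_h^2\le\frac{K^2}{2n_h},\qquad\|\mathcal T_hf_\lambda\|\le\frac K{n_h\sqrt{d-1}},\qquad\|\psi\|\le\frac{2KH}{\sqrt{d-1}}. \tag{A.6}$$

The function $R$ is built from at most three pieces.

1. For $f_0$, (A.6) gives $\gamma=O(d^{1-\tau})$ if $\tau<1$, and $\gamma\le2K^2H^2$ if $\tau=1$.
2. For $\langle\psi,z_S\rangle$, we have $\gamma=Z_\tau\|\psi\|^2\sum_hn_h^\tau/(d-1)=O(\log^3d)$.
3. For the shift $\alpha(h-d/2)=\Delta(h/d-1/2)$, direct summation shows that $\gamma$ and $\gamma'$ are $\Theta(d\log d)$ if $\tau\in\{0,1\}$, and $\Theta(d)$ otherwise.

If $\lambda=\alpha$, the third piece dominates the others. If $\lambda=0$, then

$$\|R\|_4\ge\frac{c_0}2-\frac K{2\sqrt{d-4}}-2\|\psi\|\ge\frac{c_0}4,$$

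so $\gamma'(R)=\Omega(Z_\tau)$.

Let $\Gamma$ be the relevant entry of Table 1 divided by $d$. We have shown that $\gamma(R)=O(\Gamma)$ in every cell, and that $\gamma'(R)=\Omega(\Gamma)$ in every cell marked $\Theta$.

**The sampling error.** Put $\xi=\sum\omega_SR(S)z_S-\mathcal TR$. This is a sum of independent centered vectors $\xi_a$.

With replacement, $\mathbb E\|\xi\|^2=(\gamma(R)-\|\mathcal TR\|^2)/m$, and $\|\mathcal TR\|^2\le\gamma(R)/(d-1)$ by (A.1). Without replacement,

$$\mathbb E\|\xi\|^2=\frac1{m'}\sum_h(1-q_h)\frac{\|R\|_h^2}{P_hn_h}.$$

Clearly $m'\ge m$. At $m'=2m\le2d^3$, the sizes $4,\dots,d-4$ have $q_h\le1/2$ and carry at least half of $P$. They already supply $m$ pairs in expectation, so $m'\le2m$. In both schemes, therefore,

$$\frac{\gamma'(R)}{4m}\le\mathbb E\|\xi\|^2\le\frac{\gamma(R)}m.$$

Markov's inequality gives $\|\xi\|^2\le C\Gamma/m$ with probability at least $0.95$.

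For the lower bounds, note that $|R(S)|\le C+\|\psi\|\sqrt{n_h}$. Hence

$$\|\xi_a\|\le\frac2m\max_S\frac{|R(S)|}{P_h\sqrt{n_h}}\le\frac Cm\big(d^{1-\tau}+\sqrt d\log^2d\big).$$

In each cell marked $\Theta$, this gives $\|\xi_a\|^2\le Cd\Gamma/m^2\le\mathbb E\|\xi\|^2$. Expanding the fourth moment,

$$\mathbb E\|\xi\|^4\le3(\mathbb E\|\xi\|^2)^2+\sum_a\mathbb E\|\xi_a\|^4\le4(\mathbb E\|\xi\|^2)^2.$$

By Paley–Zygmund, $\|\xi\|^2\ge c\Gamma/m$ with probability at least $9/64$.

**The estimators.** The matrix-vector error equals $\xi$. For regression, $\mathcal TR=0$, and the normal equations read

$$\widehat A(\widehat\phi-\phi^*)=\xi,\qquad\widehat A=\sum\omega_Sz_Sz_S^{\mathsf T}.$$

We have $\mathbb E\widehat A=\Pi$, and every non-deterministic summand has norm at most $1/(mP_h)\le Cd\log d/m$. By matrix Bernstein, $\|\widehat A-\Pi\|\le1/2$ with probability at least $0.99$. On that event the error lies between $\frac23\|\xi\|$ and $2\|\xi\|$. Since $0.95-0.01>0.9$ and $9/64-0.01>0.1$, both quantile bounds follow. ∎

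### A.4 Proof of Theorem 2.3

Put $\sigma^2=\|D\|^2/(d-1)$ and $\rho=v-v([d])-\overline D$. By (2.3) and (A.1),

$$\sqrt{d-1}\,\|\mathcal T\rho\|\le K\sum_hh^{-1/2-\beta}\big(h^{-1/2}+(d-h)^{-1/2}\big)=O(1).$$

So (A.2) gives $\sqrt{d-1}\,\|\psi\|=\sigma H+O(1)$. Since $\|\phi^*\|^2=\|\psi\|^2+\Delta^2/d$, the hypothesis implies $\sigma\ge c$ and $d\|\phi^*\|^2=(1+o(1))\sigma^2H^2$.

Next,

$$f_0(S)=\frac{\langle D,z_S\rangle}{2n_h}+\frac{\rho(S)-\rho(S^c)}2.$$

Under kernel weights, the first term has $\gamma=2H\sum_h\sigma^2/(4n_h)=\sigma^2H^2$. The second has $\gamma=O(H)$ by (2.3). Thus $\gamma(f_0)=(1+o(1))d\|\phi^*\|^2$. The mean squared error is $(\gamma(f_0)-\|\psi\|^2)/m$, which proves the first two claims.

For any $P$ and $\lambda$, (A.1) gives $\gamma(f_\lambda)\ge(d-1)\|\psi\|^2$. For regression, $\mathcal T_hR=\mathcal T_hf_\lambda-\psi/(d-1)$. Let $J=\{h:\min(h,d-h)\le d/\log d\}$. Then

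$$\sum_{h\in J}\|\mathcal T_hR\|\ge\Big(1-\frac{|J|}{d-1}\Big)\|\psi\|-\sum_{h\notin J}\|\mathcal T_hf_\lambda\|.$$

By (A.6), the last sum is $O(\log\log d/\sqrt d)=o(\|\psi\|)$. Applying (A.1) finishes the proof. ∎

### A.5 Proof of Theorem 2.4

Keep $\rho=v-v([d])-\overline D$. There are at most $d/s$ blocks, so Step 2 makes at most $4d$ evaluations.

Fix a block $G$ and let $D_G$ be the restriction of $D$ to it. We have $\overline D(A_\chi^+)-\overline D(A_\chi^-)=\langle D_G,\chi\rangle/s$. The Hadamard rows are orthogonal with squared norm $2s$. So the vector computed in Step 2 equals

$$D_G-\overline D(G)\mathbf 1+\tfrac12\sum_\chi\big(\rho(A_\chi^+)-\rho(A_\chi^-)\big)\chi.$$

Each half is a uniform $s$-set, and $G$ is a uniform $2s$-set. By orthogonality, (A.2) and (2.3), the expected squared distance to $D_G$ is at most $2K^2+4K^2s^{1-2\beta}$. Centering cannot increase the distance to $D$, and $s>b/4$. Summing over blocks gives

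$$\mathbb E\|\widehat D-D\|^2\le Cdb^{-2\beta}.$$

Since $f=\rho+\overline{D-\widehat D}$, it follows that

$$\mathbb E\|f\|_h^2\le Ch^{-1}\min(h,b)^{-2\beta}.$$

By (A.2), $\phi^*=\alpha\mathbf 1+H\widehat D/(d-1)+\mathcal Tf$. Given $\widehat D$, the sum in Step 4 is unbiased for $\sum_{h\le b}\mathcal T_hf$. Its expected variance is at most

$$\frac1m\sum_{h\le b}\frac{\mathbb E\|f\|_h^2}{P_hn_h}\le\frac Cm\sum_{h<d}h^{-\beta}\Big(\frac1h+\frac1{d-h}\Big)\le\frac Cm.$$

The omitted part $\sum_{h>b}\mathcal T_hf$ vanishes if $b=d-1$. Otherwise, (A.1) and Minkowski's inequality bound its $L^2$ norm by

$$\sum_{h>b}\frac{Cb^{-\beta}}{\sqrt{(d-1)n_hh}}\le\frac{Cb^{-\beta}\log d}{\sqrt d}.$$

The choices of $m$ and $b$ make each contribution to the mean squared error at most $\varepsilon^2/(2d)$. ∎

## B Adversarial Networks: Proof of Theorem 2.5

We use Bakhvalov's method of hiding independent signs on disjoint sets [Bak59].

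**The networks.** Take one layer of uniform attention with one-hot values. That is, $\kappa_{ij}$ is the $j$th standard basis vector for $j\le d$, and zero for the readout token. Under either mask, the readout token receives $u_S=\mathbf 1_S/(|S|+1)$.

If $|T|=k$ and $S\ne T$, then some coordinate in $T$ shows that $\|u_S-u_T\|\ge(k+2)^{-2}$. Fix a smooth function $\zeta$ with $\zeta(0)=1$ that vanishes beyond $(k+2)^{-4}/9$. Use the output map

$$u\longmapsto a_k\sum_{|T|=k}y_T\,\zeta(\|u-u_T\|^2),\qquad y_T\in\{-1,0,1\}.$$

The summands have disjoint supports, and their first two derivatives are bounded in operator norm independently of $d$. For small enough $a_k>0$, this is a smooth $(1,1)$-network. Its value function is $a_ky_T$ on $k$-sets and zero elsewhere.

**The hidden signs.** Put

$$N=\binom dk,\qquad M=\Big\lfloor\frac{a_k^2d}{256k^2\varepsilon^2}\Big\rfloor.$$

Choosing first $a_k$ and then $c_k$ small ensures $d\le M\le N/8$ throughout the range of $\varepsilon$.

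Greedily select $2M$ disjoint families, each consisting of $\lfloor N/4M\rfloor\ge N/8M$ sets of size $k$ with a common player. This is possible because at least $N/2$ sets always remain, and some player lies in at least $N/2d$ of them. Let $y_T$ be an independent uniform sign $\sigma_a$ on family $a$, and zero outside the families.

By linearity, $\phi^*=\sum_a\sigma_a\theta_a$ for fixed vectors $\theta_a$. For $i\in T$, the coefficient of $v(T)$ in $\phi_i^*$ is $1/(kN)$. The coordinate of the common player therefore gives $\|\theta_a\|\ge a_k/(8kM)$.

**The bound.** Suppose the algorithm makes at most $M/10$ queries of size $k$ in expectation. With probability at least $9/10$, it leaves at least $M$ families untouched. Condition on such a transcript and on the algorithm's randomness. The untouched signs remain independent and uniform, so

$$Y=\|\widehat\phi-\phi^*\|^2=\Big\|\theta_0+\sum_{a\text{ untouched}}\sigma_a\theta_a\Big\|^2$$

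for a fixed vector $\theta_0$. Hence $\mathbb EY\ge a_k^2/(64k^2M)\ge4\varepsilon^2/d$.

Multiplying $\theta_0$ by a further random sign does not change the law of $Y$, and expanding then gives $\mathbb EY^2\le3(\mathbb EY)^2$. By Paley–Zygmund, $Y>\varepsilon^2/d$ with conditional probability at least $3/16$. The algorithm fails with probability at least $\frac9{10}\cdot\frac3{16}>\frac1{10}$, a contradiction. ∎

## C Proofs for Other Models

### C.1 Proof of Proposition 2.6

For one head, let $a_{ij}$, $V_j$ and $y_i=\sum_ja_{ij}V_j$ be the weights, values and outputs on the full input. Define

$$\delta(S)=\max\frac{\big\|\sum_{j\in S^+}a_{ij}(V_j-y_i)\big\|}{\sum_{j\in S^+}a_{ij}}\le2B,$$

with the maximum over all layers, heads and tokens $i$. Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. So the largest state error $E_\ell=\max_{i\in S^+}\|e_i^\ell\|$ satisfies $E_{\ell+1}\le C(E_\ell+\delta(S))$. Thus $|v(S)-v([d])|\le C\delta(S)$.

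Put $t=h/d$ and suppose $tw\ge C\log d$. First include each player independently with probability $t$. The sum in the numerator has mean of norm at most $2B/w$, and the denominator has mean at least $t$. Both have summands of size $O(1/w)$ and variance $O(t/w)$. Vector Bernstein and a union bound give

$$\delta(S)\le C\sqrt{\frac{\log d}{tw}}$$

except with probability $d^{-3}$. The event $|S|=h$ has probability at least $1/(d+1)$, so under $\mathbb E_h$ the exceptional probability is $O(d^{-2})$.

As $w\le d+1$, we obtain $\mathbb E_h\delta^2\le C\log d/(tw)$. When $tw<C\log d$, the same bound follows from $\delta\le2B$. Hence (2.2) and (A.6) hold with $K^2=Cd\log d/w$.

Under kernel weights this gives $\gamma(f_0)\le2K^2H^2=O(d\log^3d/w)$. It also gives $\|\langle\psi,z_S\rangle\|_h\le\|\psi\|\le C\sqrt{\log^3d/w}$, which is small compared with $c_0$.

Now take leverage scores. If $\lambda=0$, then $\|R\|_4\ge c_0/4$ as in Appendix A.3. If $\lambda=\alpha$, the shift gives $\|R\|_h\ge c_0/8$ for $d/8\le h\le d/4$. In either case, $\gamma(R)=(d-1)\sum_h\|R\|_h^2/n_h=\Omega(d)$. ∎

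### C.2 Proof of Proposition 2.7

The function $R$ has degree at most $k$ and vanishes at $\emptyset$ and $[d]$. Averaging a multilinear monomial of degree $j$ over coalitions of size $h$ gives $\binom hj/\binom dj$. So $\|R\|_h^2$ is a polynomial in $h$ of degree at most $2k$ that vanishes at $0$ and $d$. Therefore $g(h)=\|R\|_h^2/n_h$ is a polynomial of degree less than $2k$, nonnegative at $1,\dots,d-1$.

Put $G=\sum_hg(h)$, which we may assume is positive. We claim that

$$\max_{1\le h\le d-1}g(h)\le Ck^2G/d. \tag{C.1}$$

This is immediate if $d-2<32k^2$. Otherwise, let $M$ be the maximum of $|g|$ on the real interval $[1,d-1]$. Markov's polynomial inequality gives $|g'|\le8k^2M/(d-2)$ there. So $|g|\ge M/2$ on a subinterval of length $(d-2)/(16k^2)$. That subinterval contains at least $(d-2)/(32k^2)$ integers, which proves (C.1).

We have $\gamma_{\rm leverage}=(d-1)G$. For any $P$, Cauchy–Schwarz and (C.1) give

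$$\gamma_P\ge\Big(\sum_h\sqrt{g(h)}\Big)^2\ge\frac{G^2}{\max_hg(h)}\ge\frac{dG}{Ck^2}.$$

By (C.1), the sizes with $\min(h,d-h)\le d/(4Ck^2)$ contribute at most $G/2$ to $G$. All other sizes have $n_h\ge d/(8Ck^2)$. Hence

$$\gamma_{\rm kernel}=2H\sum_hn_hg(h)\ge\frac{HdG}{8Ck^2}.\qquad∎$$
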